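# The Cost of Nonnegativity: Tight Transform Counts for Sparse Poisson Reconstruction in an Arbitrary Orthonormal Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denoising an $n$-pixel image with an $\ell_1$ penalty in an orthonormal basis $W$ takes two transforms, that is, two products with $W$ or $W^T$. Poisson reconstruction methods such as SPIRAL also require a nonnegative result. We determine the cost of this requirement when $W$ is available only through transforms and all other computation is free. For large $n$ and relative accuracy $\varepsilon\le1$, the worst-case number of transforms is $\Theta(\min\{n,(n/\varepsilon^2)^{1/3}\})$. The same count holds for the full penalized Poisson problem, with a known sensing matrix and a data term normalized to have infimum zero. For denoising in bases that contain the constant image, the count is $\Theta(\min\{n,(n/\varepsilon)^{1/3}\})$. The algorithms are deterministic, and the lower bounds allow randomization. In comparison, SPIRAL's alternating denoiser, started from zero, needs $\Theta(n/\varepsilon)$ iterations in the worst case.

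## I. Introduction

Images formed from photon counts are nonnegative, and they are often compressible in a suitable basis. Each property alone is easy to enforce, the first by clipping pixels and the second by thresholding coefficients. When both are required, each operation undoes part of the other.

Harmany, Marcia and Willett [1] single out this difficulty in their SPIRAL method, which reduces Poisson reconstruction to a sequence of constrained denoising problems. These have a closed-form solution in the canonical basis. In an arbitrary basis they are solved by an inner dual iteration, stopped on a relative duality gap. This paper determines how far that inner solver can be improved, and whether bypassing it can reduce the number of transforms.

### A. Problem formulation

Let $W$ be an orthogonal $n\times n$ matrix and let $\tau>0$. We minimize
$$\Phi(f)=G(f)+\tau\|W^Tf\|_1, \tag{1}$$
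where $G:\mathbb R^n\to[0,\infty]$ is proper, closed and convex. We write $f^\star$ for a minimizer and $\Phi^\star$ for the minimum. In the two cases of main interest, $G=\infty$ outside the nonnegative orthant, and on the orthant it is given as follows.

- *Denoising:* $G(f)=\frac12\|f-s\|_2^2$, with $s\in\mathbb R^n$. This is the SPIRAL-$\ell_1$ subproblem.
- *Poisson reconstruction:* $G(f)=F(f)-\inf_{f'\ge0}F(f')$, where $F(f)=\sum_i[(Af)_i-y_i\log((Af)_i+\beta)]$. Here $A$ is a nonnegative sensing matrix, $y$ is the vector of counts, and $\beta\ge0$.

An *$\varepsilon$-solution* is a vector $f$ with $\Phi(f)\le(1+\varepsilon)\Phi^\star$. The inner stopping rule of [1] certifies this kind of accuracy.

An algorithm knows $G$ and $\tau$, and accesses $W$ through adaptively chosen *transforms* $Wv$ and $W^Tv$. Arithmetic is exact, and only transforms are counted. A randomized algorithm must succeed with probability at least $2/3$ on every instance. All asymptotic constants are absolute.

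Since $\|W^Tf\|_1\ge\|f\|_2$, every denoising instance satisfies the alternative
$$\|s\|_2\le\tau\text{ and }f^\star=0,\qquad\text{or}\qquad\Phi^\star\ge\tau\|s\|_2-\tfrac12\tau^2\ge\tfrac12\tau^2. \tag{2}$$

### B. Related work

The dual variable of the penalty ranges over a cube of radius $\tau\sqrt n$. Standard primal-dual estimates [2] therefore give $O(\sqrt n/\varepsilon)$ transforms for (1), and acceleration gives $O(\sqrt{n/\varepsilon})$ for denoising.

Recent work improves on classical rates by exploiting $\ell_1$ geometry. Karmarkar, O'Carroll and Sidford [3] solve ball-simplex games with $\varepsilon^{-2/3}$ products, up to logarithms. Ouyang [4] obtains the rate $k^{-3}$ for quadratics on the $\ell_1$ ball, and Loginov et al. [5] extend it, up to logarithms, to smooth functions. Our algorithm borrows Ouyang's idea of shortening a step when a coordinate reaches a threshold and then reading that column. We combine it with Tseng's correction step [6]. For orthogonal matrices this gives the exponent of [3] with arbitrary convex terms and no logarithms.

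Lower bounds for games, tight up to logarithms, are due to Kornowski and Shamir [7] for deterministic algorithms and to Wu and Fang [8] for randomized ones. They use general matrices and do not give the dependence on $n$ in (1). We start instead from the difficulty of finding a rank [9]. Our Lemma 3 is a variant of Swartworth and Woodruff's bound for random projections [10]. Lemma 5 is a standard estimate in the line of Kashin [11] and Gordon [12]. The new ingredient is a basis in which nonnegativity converts a unit change of rank into a large change of $\Phi^\star$.

### C. Contributions

For $n$ above an absolute constant and $0<\varepsilon\le1$, we establish the following worst-case counts.

| Problem | Basis | Standard guarantee | Optimal count |
|---|---|---|---|
| Denoising | arbitrary | $O(\sqrt{n/\varepsilon})$ | $\Theta(\min\{n,(n/\varepsilon^2)^{1/3}\})$ |
| Poisson | arbitrary | $O(\sqrt n/\varepsilon)$ | $\Theta(\min\{n,(n/\varepsilon^2)^{1/3}\})$ |
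| Denoising | contains the constant image | $O(\sqrt{n/\varepsilon})$ | $\Theta(\min\{n,(n/\varepsilon)^{1/3}\})$ |

We also show that the inner iteration of [1], started from zero, has worst-case count $\Theta(n/\varepsilon)$, and that it is slow even for the Walsh–Hadamard basis.

Our algorithm solves convex programs involving stored columns of $W$, so we make no claim about running time. The lower bounds in the table concern a worst-case basis. They do not exclude faster methods tailored to a particular known wavelet.

## II. Algorithms

Both upper bounds use one procedure for saddle functions
$$L(x,u)=p(x)+u^TMx-q(u).$$
Here $M$ is orthogonal, $p$ and $q$ are known proper closed convex functions, and $\operatorname{dom}p\subseteq\{\|x\|_1\le R\}$.

**Algorithm 1.** The inputs are $R,r>0$, a vector $w^0$ and an integer $T\ge1$. Set $\delta=R/T$, $\rho=r\sqrt T/R$, $z=0$, $w=w^0$ and $S=\emptyset$. Repeat the following $4T$ times, where $\Pi$ is the projection that zeroes the coordinates in the current $S$.

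1. Find a saddle point $(x,u)$ of
$$p(x)-q(u)+u^TM[(I-\Pi)x+\Pi z]+w^TM\Pi x+\tfrac\rho2\|\Pi(x-z)\|_2^2-\tfrac1{2\rho}\|u-w\|_2^2.$$
2. Set $g=\Pi[\rho(z-x)+M^T(u-w)]$ and $h=(w-u)/\rho+M\Pi(z-x)$.
3. Take the largest $a\in[0,1]$ with $\|z-ag/\rho\|_\infty\le\delta$. Update $z\leftarrow z-ag/\rho$ and $w\leftarrow w-a\rho h$.
4. If $a<1$, add to $S$ one index $j\notin S$ with $|z_j|=\delta$, and store $Me_j$.

Return the average $(\bar x,\bar u)$ of the pairs $(x,u)$, weighted by the steps $a$.

In Step 1, maximizing over $u$ leaves $p$ plus a differentiable convex function of $x$. Since $\operatorname{dom}p$ is bounded, a saddle point exists. The index in Step 4 exists because $g$ vanishes on $S$. An iteration needs at most five transforms: $M\Pi z$, $M^Tw$, $M\Pi x$, $M^Tu$ and $Me_j$.

**Lemma 1.** *For all $x'\in\operatorname{dom}p$ and $u'\in\operatorname{dom}q$ with $\|u'-w^0\|_2\le r$,*
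$$L(\bar x,u')-L(x',\bar u)\le 2Rr/T^{3/2}.$$

*Proof.* The optimality conditions in Step 1 read $g\in\partial p(x)+M^Tu$ and $h\in\partial q(u)-Mx$. Hence
$$L(x,u')-L(x',u)\le g^T(x-x')+h^T(u-u').$$
Put $N=\rho\|\Pi(z-x)\|_2^2+\|w-u\|_2^2/\rho$. On expanding, the mixed terms containing $M$ cancel, and we obtain
$$g^T(z-x)+h^T(w-u)=N,\qquad\|g\|_2^2/\rho+\rho\|h\|_2^2\le2N.$$
Thus Step 3 decreases $\frac\rho2\|z-x'\|_2^2+\frac1{2\rho}\|w-u'\|_2^2$ by at least
$$a[L(x,u')-L(x',u)]+(a-a^2)N.$$
Sum over the iterations and use convexity. The final $z$ has $\|z\|_\infty\le\delta$, with $|z_j|=\delta$ on $S$, so
$$\Big(\sum a\Big)[L(\bar x,u')-L(x',\bar u)]\le\rho z^Tx'-\frac\rho2\|z\|_2^2+\frac{r^2}{2\rho}\le\frac{Rr}{\sqrt T}\Big(\frac32-\frac{|S|}{2T}\Big).$$
The first step is positive, so $\sum a>0$. If $|S|\ge3T$, the right side is nonpositive. Otherwise at least $T$ iterations have $a=1$. The claim follows in both cases. ∎

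### A. Arbitrary basis

**Lemma 2.** *Given $B>0$ and $T\ge1$, one can compute with $20T+1$ transforms a vector $f$ such that $\Phi(f)\le\Phi^\star+2B\sqrt n/T^{3/2}$ whenever $B\ge\Phi^\star$.*

*Proof.* Take $M=W$, $R=B/\tau$, $r=\tau\sqrt n$ and $w^0=0$. Let $p$ be $\tau\|\cdot\|_1$ restricted to $\{\|x\|_1\le R\}$. Let $q$ be the conjugate $G^*$ restricted to $\{\|u\|_2\le r\}$; it is proper because $G^*(0)\le0$.

Return a minimizer $f$ of $G(f)+r\|f-W\bar x\|_2$. By Fenchel duality,
$$\Phi(f)\le G(f)+r\|f-W\bar x\|_2+\tau\|\bar x\|_1=\sup_uL(\bar x,u).$$
If $B\ge\Phi^\star$, then $W^Tf^\star\in\operatorname{dom}p$ and $L(W^Tf^\star,\bar u)\le\Phi^\star$. Apply Lemma 1. ∎

**Theorem 1.** *For every proper closed convex $G\ge0$ and $0<\varepsilon\le1$, a deterministic algorithm finds an $\varepsilon$-solution of (1) with $O(\min\{n,(n/\varepsilon^2)^{1/3}\})$ transforms.*

*Proof.* With $n$ transforms we can read $W$. For the other bound, we first estimate $\Phi^\star$. The number $b=\min_f[G(f)+\tau\|f\|_2]$ costs no transforms and satisfies $b\le\Phi^\star\le\sqrt n\,b$. If $b=0$, then $f=0$ is optimal.

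Otherwise, suppose we know $\Phi^\star\in[b,Qb]$ with $6^4\le Q\le\sqrt n$. Apply Lemma 2 with $B=b\sqrt Q$ and $T=\lceil n^{1/3}Q^{-1/6}\rceil$, and evaluate $\Phi(f)$. If $\Phi(f)\le3bQ^{3/4}$, this gives a new upper bound. If not, then $\Phi^\star>b\sqrt Q$. Either way, the ratio of the endpoints falls to at most $3Q^{3/4}\le Q/2$.

Repeat until $Q<6^4$. The costs are bounded by a geometric series with sum $O(n^{1/3})$. We now know some $B\in[\Phi^\star,6^4\Phi^\star]$, and a final call with $T=O((n/\varepsilon^2)^{1/3})$ suffices. ∎

### B. Basis containing the constant image

In such a basis, changing a single coefficient removes all negative pixels. We exploit this by exchanging the primal and dual roles.

**Theorem 2.** *If $We_1=\mathbf 1/\sqrt n$ and $0<\varepsilon\le1$, a deterministic algorithm finds an $\varepsilon$-solution of the denoising problem with $O(\min\{n,(n/\varepsilon)^{1/3}\})$ transforms.*

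*Proof.* Again $n$ transforms suffice. For the other bound, Theorem 1 supplies a feasible point of value $U\le2\Phi^\star$ at cost $O(n^{1/3})$. By (2), we may assume $\tau\le\sqrt{2U}$.

Suppose we hold $f\ge0$ with $\Phi(f)-\Phi^\star\le E\le U$; initially $E=U$. Strong convexity gives $\|f-f^\star\|_2\le\sqrt{2E}$. Run Algorithm 1 with
$$M=W^T,\quad R=4\sqrt{nU},\quad r=\sqrt{2E},\quad w^0=W^Tf,$$
with $q(u)=\frac12\|u-W^Ts\|_2^2+\tau\|u\|_1$, and with $p$ the indicator of $\{x\ge0,\ \|x\|_1\le R\}$.

Let $\nu=\|[-W\bar u]_+\|_\infty$. Apply Lemma 1 with $u'=W^Tf^\star$, use $\bar x^Tf^\star\ge0$, and maximize over $x'$. For a suitable $T=O((nU/E)^{1/3})$, this gives
$$q(\bar u)+R\nu\le\Phi^\star+E/2\le2U.$$
In particular, $\|\bar u-W^Ts\|_2\le2\sqrt U$ and $\nu\sqrt n\le\sqrt U/2$. The image $f'=W\bar u+\nu\mathbf 1$ is nonnegative and has coefficients $\bar u+\nu\sqrt n\,e_1$. Therefore
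$$\Phi(f')\le q(\bar u)+\nu\sqrt{nU}\,\big(2+\tfrac14+\sqrt2\big)\le q(\bar u)+R\nu\le\Phi^\star+E/2.$$
Halve $E$ in this way until $E\le\varepsilon U/2$. The costs sum to $O((n/\varepsilon)^{1/3})$. ∎

## III. Lower Bounds

Let $P$ be the orthogonal projection onto a uniformly random subspace of $\mathbb R^{2d}$ of dimension $D\in\{d,d+1\}$. We will hide the reflection $H=2P-I$ inside $W$ so that an approximate value of $\Phi^\star$ reveals $D$.

### A. Supporting lemmas

**Lemma 3.** *If an algorithm makes $k\le d/100$ products with $P$, its output laws for $D=d$ and $D=d+1$ are within total variation distance $0.08$.*

*Proof.* Fix the algorithm's random seed. Inductively, after $j$ queries it knows $P$ on an invariant subspace $V$ of dimension $2j$, where $P$ has rank $j$. Conditionally on the answers, $P$ is a uniform projection of rank $D-j$ on $V^\perp$.

We may take the next query to be a unit vector $v\perp V$. Its answer is
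$$Pv=bv+\sqrt{b(1-b)}\,v',\qquad b\sim\mathrm{Beta}\Big(\frac{D-j}2,\frac{2d-D-j}2\Big),$$
where $v'$ is an independent uniform unit vector orthogonal to $V$ and $v$. The plane spanned by $v,v'$ is invariant, and $P$ has rank one there. Invariance under orthogonal maps fixing $V$, $v$ and $v'$ completes the induction.

Only the law of $b$ depends on $D$. With $a=(d-j)/2$, the Kullback–Leibler divergence of $\mathrm{Beta}(a,a)$ from $\mathrm{Beta}(a+\frac12,a-\frac12)$ is
$$\log\frac{\Gamma(a+\frac12)\Gamma(a-\frac12)}{\Gamma(a)^2}\le\log\frac a{a-\frac12}\le\frac1{d-j-1}.$$
Here we used the symmetry of $\mathrm{Beta}(a,a)$ and the inequality $\Gamma(a+\frac12)^2\le a\Gamma(a)^2$. By the chain rule, the total divergence is at most $k/(d-k)\le1/99$. Pinsker's inequality finishes the proof. ∎

Partition $H$ into $d\times d$ blocks $H_{ij}$.

**Lemma 4.** *There is an absolute $C_1\ge1$ such that each of the following holds with probability at least $0.95$.*

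*(i) If $D=d+1$, some $x\in\mathbb R^d$ satisfies $x_1=1$, $\|x\|_2\le C_1\sqrt d$ and $H(x,0)=(x,0)$.*

*(ii) If $D=d$, then $|x_1|\le C_1\sqrt d\,\|H_{21}x\|_2$ for all $x\in\mathbb R^d$.*

*Proof.* A uniform line in $\mathbb R^d$ or $\mathbb R^{d+1}$ is spanned by $g/g_1$, with $g$ standard Gaussian. Choose $C_1$ so that this vector has norm at most $C_1\sqrt d$ with probability at least $0.975$.

For (i), the range of $P$ meets $\mathbb R^d\times\{0\}$ in a uniform line.

For (ii), the range is almost surely the graph of an invertible matrix $Z$. Then $H_{21}=2Z(I+Z^TZ)^{-1}$, so the first row of $H_{21}^{-1}$ is $\frac12(Ze_1+Z^{-T}e_1)^T$. The vectors $(e_1,Ze_1)$ and $(e_1,-Z^{-T}e_1)$ span the intersections of $\mathbb Re_1\times\mathbb R^d$ with the range and the kernel of $P$. Each intersection is a uniform line, so a union bound gives the claim. ∎

**Lemma 5.** *There is an absolute $c_0\in(0,1]$ such that, for every $m$, some orthogonal $m\times m$ matrix $K_m$ satisfies $\|K_mx\|_1\ge c_0\sqrt m\,\|x\|_2$ whenever the last $\lceil m/2\rceil$ coordinates of $x$ are nonnegative.*

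*Proof.* Bounded $m$ is covered by decreasing $c_0$. Let $\mathcal C$ be the cone in the statement. For a standard Gaussian $g$, the quantity $\operatorname{dist}(g,\mathcal C)^2$ is a sum of independent subexponential terms with total mean at least $m/4$. By Bernstein's inequality, it is at least $m/8$ and $\|g\|_2^2\le2m$, except with probability $2e^{-cm}$. So a uniform unit vector is at distance at least $1/4$ from $\mathcal C$, except with that probability.

Let $k=\lceil\eta m\rceil$. The $k$-sparse unit vectors have a $\frac1{10}$-net of size at most $\binom mk21^k$. This is at most $e^{cm/2}$ for a small absolute $\eta$ and large $m$. A union bound over a random orthogonal matrix gives $K_m$ such that $K_m^T$ sends every net point to distance at least $1/4$ from $\mathcal C$.

Take $c_0\le\sqrt\eta/20$, and suppose a unit $x\in\mathcal C$ has $\|K_mx\|_1<c_0\sqrt m$. The best $k$-term approximation of $K_mx$ has error at most $\|K_mx\|_1/\sqrt k\le1/20$. After normalizing it, we find a net point within $1/5$ of $K_mx$, a contradiction. ∎

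Let $J$ consist of the first $d$ columns of $K_{2d}$. The support function of $J^T[-1,1]^{2d}$ is $\|Jx\|_1\ge c_0\sqrt d\,\|x\|_2$. Consequently,
$$\text{every }x\in\mathbb R^d\text{ equals }J^T\zeta\text{ for some }\zeta\text{ with }\|\zeta\|_\infty\le\frac{\|x\|_2}{c_0\sqrt d}. \tag{3}$$

### B. Construction of the basis

Divide the pixels into $2d$ *bright* pixels, $6d+2$ *paired* pixels and $n-8d-2$ *idle* pixels. Let $b_1,b_2,b_3$ be the indicators of these sets, normalized to unit length. Write $\xi(f)=b_1^Tf$.

**Lemma 6.** *There are absolute constants $c_1>0$ and $C_2\ge20$ with the following property. For $n\ge C_2d$, there exist a number $\ell\in[1,3]$ and orthogonal matrices $O_1,O_2$, none depending on $P$ or $D$, such that $W=O_1(H\oplus I)O_2$ satisfies $We_1=b_3$ and:*

*(i) On the event of Lemma 4(i), some $f^\circ\ge0$ supported on the bright pixels has*
$$\xi(f^\circ)=1,\qquad\|f^\circ-b_1\|_2^2\le\frac1{8d},\qquad\|W^Tf^\circ\|_1=\ell.$$

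*(ii) On the event of Lemma 4(ii), every $f$ that is nonnegative on the paired pixels has*
$$\|W^Tf\|_1\ge|b_3^Tf|+(\ell+\Lambda)|\xi(f)|,\qquad\Lambda=c_1\sqrt n/d^{3/2}.$$

*Proof.* Put $m=4d+1$ and $\nu=\lfloor n/(2m)\rfloor$, so that $m\nu\ge n/4$. Let $\kappa=c_0/(4C_1)$. Choose $\omega_0>0$ to make
$$\omega=\Big(\omega_0,\ \frac1{2d}\mathbf 1_{2d},\ \frac\kappa d\Big)\in\mathbb R^{2d+2}$$
a unit vector, and set $\ell=\omega_0+\sqrt2$.

Among the coefficients other than $\theta_1$, reserve disjoint blocks $a\in\mathbb R$, $\theta',\theta''\in\mathbb R^{2d}$ and $c\in\mathbb R^{m\nu}$. Define $f=W\theta$ by the following orthogonal changes of coordinates.

1. Set $\sigma=(\theta'+\theta'')/\sqrt2$ and $\zeta=(\theta'-\theta'')/\sqrt2$. Write $K_{2d}^T\zeta=(x,x')$, so that $x=J^T\zeta$.
2. Split $c$ into $m$ groups of size $\nu$, and let $\bar c$ list the group sums divided by $\sqrt\nu$. Write $K_m^T\bar c=(u,\mu)\in\mathbb R^d\times\mathbb R^{3d+1}$.
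3. Set $(o,o')=H(x,u)\in\mathbb R^d\times\mathbb R^d$.
4. Set $Y=(a,\sigma,o_1)$ and $\xi=\omega^TY$. Let $v\in\mathbb R^{3d+1}$ list $o'$ and the coordinates of $Y$ along a fixed orthonormal basis of $\omega^\perp$.
5. Map $(\xi,o_2,\dots,o_d,x')$ to the bright pixels by a fixed orthogonal matrix whose first column is constant and positive. Thus $\xi=\xi(f)$.
6. Give the paired pixels the values $(\mu+v)/\sqrt2$ and $(\mu-v)/\sqrt2$.
7. Map the $n-8d-2$ unused directions isometrically to the idle pixels, sending $e_1$ to $b_3$.

Only Step 3 depends on $P$, so $W$ has the stated form.

For (i), let $x$ be $\kappa/d$ times the vector in Lemma 4(i). By (3), $x=J^T\zeta$ with $\|\zeta\|_\infty\le1/(4d)$. Take $a=\omega_0$ and $\sigma=\mathbf 1/(2d)$, and set all coefficients outside $a,\theta',\theta''$ to zero. Then $\theta\ge0$ and $\|\theta\|_1=\ell$. Moreover $u=0$, $\mu=0$, $o=x$, $Y=\omega$ and $v=0$. Hence $f^\circ=W\theta$ is supported on the bright pixels, with $\xi(f^\circ)=1$ and
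$$\|f^\circ-b_1\|_2^2\le\|\zeta\|_2^2\le\frac1{8d}.$$
The bright entries of $b_1$ equal $1/\sqrt{2d}$, so $f^\circ\ge0$.

For (ii), put $\Delta=\|(u,v)\|_2$. Nonnegativity of the paired pixels means $\mu\ge|v|$ entrywise. Lemma 5 gives
$$\|c\|_1\ge\sqrt\nu\,\|K_m(u,\mu)\|_1\ge\tfrac12c_0\sqrt n\,\Delta. \tag{4}$$
Since $H^2=I$, we have $u=H_{21}o+H_{22}o'$, and so $\|H_{21}o\|_2\le2\Delta$. Also $\|Y-\xi\omega\|_2\le\Delta$. Lemma 4(ii) now yields
$$\kappa|\xi|/d\le|o_1|+\Delta\le3C_1\sqrt d\,\Delta. \tag{5}$$
The same bound on $Y-\xi\omega$ gives
$$|a|+\|\theta'\|_1+\|\theta''\|_1\ge|a+\sqrt2\,\mathbf 1^T\sigma|\ge\ell|\xi|-3\sqrt d\,\Delta. \tag{6}$$
Take $C_2=144/c_0^2$, so that $3\sqrt d\le c_0\sqrt n/4$. Add (4), (6) and $|\theta_1|=|b_3^Tf|$, and then use (5). This proves (ii) with $c_1=c_0\kappa/(12C_1)$. ∎

Both lower bounds use the following test. Suppose $G$, $\tau$ and a number $V$ do not depend on $P$ or $D$, and that
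$$\Phi^\star\le V\ \text{ on event (i)},\qquad\Phi^\star>(1+\varepsilon)V\ \text{ on event (ii)}. \tag{7}$$
Run a solver that uses $k$ transforms, and evaluate $\Phi$ at its output with one more. Report $D=d+1$ if the value is at most $(1+\varepsilon)V$. This report has probability at least $0.95\cdot\frac23$ when $D=d+1$, and at most $0.05$ when $D=d$. Each transform costs one product with $P$, so Lemma 3 forces $k+1>d/100$.

### C. Arbitrary basis

**Theorem 3.** *Let $n$ exceed an absolute constant and let $0<\varepsilon\le1$. Every randomized algorithm needs $\Omega(\min\{n,(n/\varepsilon^2)^{1/3}\})$ transforms in the worst case to find an $\varepsilon$-solution of the denoising problem. The same holds for Poisson reconstruction with any $\beta\in[0,\frac14]$, even when $A$ is a multiple of the identity and $y\in\{0,1\}^n$.*

*Proof.* Assume $\varepsilon\ge C/n$ for a large constant $C$. Smaller $\varepsilon$ inherits the $\Omega(n)$ bound obtained at $C/n$. Take
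$$d=\Big\lfloor\big(c_1^2n/(144\varepsilon^2)\big)^{1/3}\Big\rfloor.$$
Then $\Lambda\ge12\varepsilon\ge4\varepsilon\ell$. For large $C$ and $n$, we also have $n\ge C_2d$ and $\varepsilon d>40$.

In both problems we arrange that, for a scalar function $\chi$,
$$G(f)\ge\chi(\xi(f))\quad(f\ge0),\qquad G(\xi f^\circ)\le\chi(\xi)+1/d\quad(0<\xi\le1). \tag{8}$$

For denoising, take $s=b_1$ and $\chi(\xi)=\frac12(\xi-1)^2$. Then (8) follows from Lemma 6(i).

For Poisson reconstruction, take $A=\sqrt{2d}\,I$, let $y$ indicate the bright pixels, and put $\chi(\xi)=\xi+\beta-1-\log(\xi+\beta)$. Divide the objective by $2d$, which rescales $G$ and $\tau$ and preserves relative accuracy. Then $G(f)$ is the average of $\chi((Af)_i)$ over the bright pixels, plus a nonnegative linear term in the other pixels. Jensen's inequality gives the first half of (8). For $f=\xi f^\circ$, the bright entries of $Af$ are $\xi(1+r_i)$, with $\sum_ir_i=0$ and $\|r\|_2\le\frac12$. Since $\chi''\le4/\xi^2$ on $[\xi/2,\infty)$, Taylor's theorem gives the second half.

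Define $v(t)=\min_{\xi\ge0}[\chi(\xi)+t\xi]$. For $0\le t\le\frac14$, the minimizer is $1-t$ or $(1+t)^{-1}-\beta$, respectively, and lies in $[\frac12,1]$. Thus $v(0)=0$ and $\frac12\le v'\le1$ on this interval.

Choose $\tau$ so that $t=\tau\ell$ satisfies $(1+4\varepsilon)t=\frac14$. Then $t\ge\frac1{20}$, and so $\varepsilon t>2/d$. On event (i), $\Phi^\star\le V:=v(t)+1/d$. On event (ii),
$$\Phi^\star\ge v(t+4\varepsilon t)\ge v(t)+2\varepsilon t>v(t)+\varepsilon t+2/d\ge(1+\varepsilon)V.$$
This is (7). ∎

### D. Basis containing the constant image

We rotate the previous basis slightly so that its first vector becomes constant. Negative entries of $s$ will then charge for raising the background. Such entries are allowed in SPIRAL, where $s$ is the result of a gradient step.

**Theorem 4.** *Let $n$ exceed an absolute constant and let $0<\varepsilon\le1$. Under the promise $We_1=\mathbf 1/\sqrt n$, every randomized algorithm needs $\Omega(\min\{n,(n/\varepsilon)^{1/3}\})$ transforms in the worst case to find an $\varepsilon$-solution of the denoising problem.*

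*Proof.* As before, we may assume $\varepsilon\ge C/n^2$ for a large constant $C$. Put $g=20\sqrt\varepsilon$ and $d=\lfloor(c_1^2n/(4g^2))^{1/3}\rfloor$. Then $n\ge C_2d$ and $\Lambda\ge2g$.

Let $b_0$ be the normalized indicator of all pixels that are not bright. Define acute angles by
$$b_0=b_2\sin\psi+b_3\cos\psi,\qquad\mathbf 1/\sqrt n=b_1\sin\phi+b_0\cos\phi.$$
Then $\tan\psi\le4\sqrt{d/n}$, $\sin\phi=\sqrt{2d/n}$ and $\cos\phi\ge\frac12$.

Let $Q$ first rotate the $(b_2,b_3)$ plane so that $b_0$ goes to $b_3$, and then rotate the $(b_1,b_3)$ plane so that $b_1\sin\phi+b_3\cos\phi$ goes to $b_3$. With $W$ from Lemma 6, the basis $\widetilde W=Q^TW$ has first column $\mathbf 1/\sqrt n$. Put $\tilde\ell=\sin\phi+\ell\cos\phi\le4$.

On event (i), the image $\tilde f=b_1+(f^\circ-b_1)\cos\phi$ is nonnegative, and $Q\tilde f=f^\circ\cos\phi+b_3\sin\phi$. Hence $\|\widetilde W^T\tilde f\|_1\le\tilde\ell$.

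On event (ii), take $f\ge0$ and write $\xi=b_1^Tf$ and $\xi_0=b_0^Tf$. The $b_1$ and $b_3$ coordinates of $Qf$ are $\xi\cos\phi-\xi_0\sin\phi$ and $\xi\sin\phi+\xi_0\cos\phi$. Its $b_2$ coordinate is smaller than that of $f$ by
$$t=(1-\cos\psi)\,b_2^Tf+\sin\psi\;b_3^Tf\in[0,\ \xi_0\tan\psi].$$
Thus $Qf+tb_2$ agrees with $f$ on the paired pixels. Apply Lemma 6(ii) to this vector and use $\|W^Tb_2\|_1\le\sqrt n$. For large $n$,
$$\begin{aligned}\|\widetilde W^Tf\|_1&\ge\xi\sin\phi+(\ell+2g)(\xi\cos\phi-\xi_0\sin\phi)-4\sqrt d\,\xi_0\\&\ge(\tilde\ell+g)\xi-8\sqrt d\,\xi_0.\end{aligned}\tag{9}$$

Now choose $\tau=1$ and $s=(gd+\tilde\ell)b_1-8\sqrt d\,b_0$. Set
$$V_0=32d+\tilde\ell gd+\tfrac12\tilde\ell^2\le120d.$$
On event (i), evaluating the objective at $gd\,\tilde f$ gives $\Phi^\star\le V:=V_0+g^2d/16$.

On event (ii), combine (9) with
$$\tfrac12\|f-s\|_2^2\ge\tfrac12(\xi-gd-\tilde\ell)^2+8\sqrt d\,\xi_0+32d$$
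and minimize over $\xi$. This gives $\Phi^\star\ge V_0+g^2d-g^2/2\ge V_0+g^2d/2$. Finally,
$$(1+\varepsilon)V\le V_0+120\varepsilon d+g^2d/8=V_0+0.425\,g^2d,$$
so (7) holds. ∎

## IV. The Alternating Scheme

We now analyze the denoiser of [1, Sec. II-B]. Let $\hat s=W^Ts$ and $\lambda^0=0$. Each iteration uses two transforms:
$$\gamma^j=\operatorname{Proj}_{[-\tau,\tau]^n}(-\hat s-W^T\lambda^{j-1}),\qquad\lambda^j=[-s-W\gamma^j]_+,\qquad f^j=[s+W\gamma^j]_+.$$
Equivalently, if $\tilde\theta$ is $\hat s+W^T\lambda^{j-1}$ soft-thresholded at $\tau$, then
$$\lambda^j=[\lambda^{j-1}-W\tilde\theta]_+,\qquad f^j=W\tilde\theta+\lambda^j-\lambda^{j-1}. \tag{10}$$

**Theorem 5.** *Let $n\ge73$ and $0<\varepsilon\le1$.*

*(a) On every instance, the duality gap is at most $\varepsilon\Phi^\star$ after $O(n/\varepsilon)$ iterations.*

*(b) On some instance, no $f^j$ with $j\le(n-1)/(72\varepsilon)$ is an $\varepsilon$-solution.*

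*(c) If $n=2^p$ and $W$ is the Walsh–Hadamard basis, some instance has $\Phi(f^j)\ge(1+\frac1{8p})\Phi^\star$ for all $j\le n/(4p+4)$.*

*Proof.* (a) If $\|s\|_2\le\tau$, the first iterate has zero gap. By (2), we may therefore assume $\Phi^\star\ge\tau^2/2$.

The convex function $\Psi(\gamma)=\frac12\|[s+W\gamma]_+\|_2^2$ has a 1-Lipschitz gradient, and $\theta^j:=W^Tf^j=\nabla\Psi(\gamma^j)$. The scheme is the projected gradient method $\gamma^{j+1}=\operatorname{Proj}(\gamma^j-\theta^j)$ on a cube of diameter $R=2\tau\sqrt n$.

Put $\delta_j=\|\gamma^{j+1}-\gamma^j\|_2$. We use three standard properties of this method [13, Ch. 10]: $\delta_j$ is nonincreasing, step $j$ lowers $\Psi$ by at least $\delta_j^2/2$, and $\Psi(\gamma^{j+1})$ is within $R^2/(2j)$ of the minimum over the cube. Summing over steps $j+1,\dots,2j$ gives $\delta_{2j}\le R/j$.

The duality gap at iteration $j$ is
$$\Phi(f^j)-\tfrac12\|s\|_2^2+\tfrac12\|f^j\|_2^2=\max_{\|\gamma\|_\infty\le\tau}(\theta^j)^T(\gamma^j-\gamma).$$
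The projection inequality gives $(\theta^j)^T(\gamma^{j+1}-\gamma)\le R\delta_j$ on the cube, and $\|\theta^{j+1}-\theta^j\|_2\le\delta_j$. Hence the gap at iteration $2j+1$ is at most $2R\delta_{2j}\le16n\Phi^\star/j$.

(b) Let $b$ be the normalized indicator of pixels $2,\dots,n$, and let $\eta$ be the acute angle with $\sin\eta=6\sqrt{\varepsilon/(n-1)}$. Define
$$We_1=e_1\cos\eta-b\sin\eta,\qquad Wb=e_1\sin\eta+b\cos\eta,$$
and let $W$ be the identity on the orthogonal complement. Take $\tau=1$ and $\hat s=(1+\sqrt\varepsilon)e_1$.

Suppose $\lambda^{j-1}=lb$ with $0\le l\le\sqrt\varepsilon/\sin\eta=\sqrt{n-1}/6$. Then $\tilde\theta=ae_1$, where $a=\sqrt\varepsilon-l\sin\eta$. By (10), $\lambda^j=(l+a\sin\eta)b$ and $f^j=(a\cos\eta)e_1$. So $a$ is multiplied by $\cos^2\eta$ at each iteration, and by induction $f^j=\sqrt\varepsilon\,(\cos\eta)^{2j-1}e_1$.

For $x\ge0$,
$$\Phi(xe_1)-\Phi(0)=\tfrac12x^2+x\sqrt\varepsilon\,(6-\cos\eta)\ge5x\sqrt\varepsilon.$$
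In the stated range of $j$, it follows that $\Phi(f^j)-\Phi(0)\ge5\varepsilon(1-j\sin^2\eta)\ge\frac52\varepsilon$. Since $\Phi^\star\le\Phi(0)\le2$, the claim follows.

(c) Index pixels by $x\in\{\pm1\}^p$ and coefficients by $I\subseteq\{1,\dots,p\}$, so that $W_{x,I}=n^{-1/2}\prod_{i\in I}x_i$. Take $\tau=1$. Let $\hat s$ equal $p^2$ at $I=\emptyset$, equal $-(p+2)$ at singletons, and vanish elsewhere.

Suppose $\lambda^{j-1}$ equals $l\sqrt n$ at the all-ones pixel and vanishes elsewhere, with $0\le l\le1$. Then $W^T\lambda^{j-1}=l\mathbf 1$. The only nonzero entries of $\tilde\theta$ are $p^2-1+l$ at $\emptyset$ and $-(p+1-l)$ at singletons. Consequently $\sqrt n\,W\tilde\theta$ equals $-(p+1)(1-l)$ at the all-ones pixel. At every other pixel it is larger by at least $2p$, and hence nonnegative.

By (10), the form of $\lambda$ persists, with $1-l_j=(1-\frac{p+1}n)^j$. The fixed point $l=1$ has zero gap and gives $\Phi^\star=2p(p+1)$. Each of the $p+1$ coefficients of $f^j$ indexed above differs from its optimal value by $1-l_j$. Strong convexity gives
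$$\frac{\Phi(f^j)-\Phi^\star}{\Phi^\star}\ge\frac{(1-l_j)^2}{4p}\ge\frac1{8p}$$
for $j\le n/(4p+4)$. ∎

## V. Conclusion

At fixed relative accuracy, nonnegativity raises the worst-case cost of $\ell_1$ denoising in an orthonormal basis from two transforms to order $n^{1/3}$. SPIRAL's alternating denoiser can require order $n$, so its transform count can be reduced by a factor of order $n^{2/3}$ and no more. Solving the Poisson problem directly meets the same $n^{1/3}$ barrier. For denoising, including the constant image in the basis improves the dependence on accuracy but leaves that barrier in place. We leave open whether these counts can be attained with nearly linear additional work per transform.

## References

[1] Z. T. Harmany, R. F. Marcia and R. M. Willett, "This is SPIRAL-TAP: Sparse Poisson intensity reconstruction algorithms – theory and practice," arXiv:1005.4274, 2010.

[2] A. Chambolle and T. Pock, "On the ergodic convergence rates of a first-order primal-dual algorithm," *Math. Program.*, vol. 159, 2016.

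[3] I. Karmarkar, L. O'Carroll and A. Sidford, "Solving matrix games with near-optimal matvec complexity," arXiv:2601.02347, 2026.

[4] Y. Ouyang, "An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball," arXiv:2609.10314, 2026.

[5] T. Loginov et al., "The complexity of convex optimization with mismatched geometry," arXiv:2609.32910, 2026.

[6] P. Tseng, "A modified forward-backward splitting method for maximal monotone mappings," *SIAM J. Control Optim.*, vol. 38, 2000.

[7] G. Kornowski and O. Shamir, "The oracle complexity of simplex-based matrix games: Linear separability and Nash equilibria," *Proc. COLT*, 2025.

[8] W. Wu and C. Fang, "Randomized matvec lower bounds for simplex-based matrix games," arXiv:2610.02095, 2026.

[9] X. Sun, D. P. Woodruff, G. Yang and J. Zhang, "Querying a matrix through matrix-vector products," arXiv:1906.05736, 2019.

[10] W. Swartworth and D. P. Woodruff, "Optimal eigenvalue approximation via sketching," arXiv:2304.09281, 2023, Appendix A.

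[11] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 41, 1977.

[12] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Springer, 1988.

[13] A. Beck, *First-Order Methods in Optimization*. SIAM, 2017.
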